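# KKL, isoperimetry, and local swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Donnell and Wimmer extended the Kahn-Kalai-Linial (KKL) Theorem to Schreier graphs whose generating set is closed under conjugation, and asked whether this hypothesis can be weakened. We treat their main example, a constant-density slice of the cube, under an *arbitrary* generating set of transpositions, that is, the edges of any connected graph $\Gamma$ on the coordinates. The resulting KKL Theorem is governed by the edge-isoperimetric profile of $\Gamma$. On every vertex-transitive graph it is sharp up to a doubly logarithmic factor and a polynomial change in the bound on individual influences.

On the $d$-dimensional torus with $n$ sites we obtain the exact order. For $d\ge3$, every roughly balanced function has a nearest-neighbor swap of influence $\Omega((\log n)^{1-1/d}/n)$, and this is optimal. For $d=2$ and $d=1$ the answers are $1/n$ and $n^{-3/2}$. We also show that a family of graphs obeys an analogue of Friedgut's Junta Theorem if and only if its isoperimetry is strictly better than that of the plane.

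## 1 Introduction

Consider boolean functions on the $n$-bit strings of Hamming weight $k$, and allow two coordinates to be swapped only when they are adjacent in a given graph $\Gamma$. In this setting we give:

- A KKL Theorem for every connected $\Gamma$, with nearly matching examples for every vertex-transitive $\Gamma$.
- The optimal KKL bound on lattices, in which $\log n$ is replaced by the surface area of a box of volume $\log n$.
- An exact description of the graph families on which bounded total influence forces a function to be close to a junta.

The next three subsections state these results.

### 1.1 The KKL Theorem on a slice

Fix $\epsilon>0$ and assume throughout that $\epsilon\le k/n\le1-\epsilon$. Implied constants may depend on $\epsilon$. The slice $\binom{[n]}{k}$ carries the uniform distribution, and $x^{yz}$ is the string $x$ with coordinates $y$ and $z$ exchanged. Let $\Gamma=([n],U)$ be a connected graph, so that $U$ is a generating set of transpositions. For $f:\binom{[n]}{k}\to\{0,1\}$ put

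$$\mathcal I_{yz}[f]=\tfrac12\Pr[f(x)\ne f(x^{yz})],\qquad \mathcal T[f]=\sum_{e\in U}\mathcal I_e[f],\qquad \mathcal M[f]=\max_{e\in U}\mathcal I_e[f].$$

We call $f$ *roughly balanced* if $\mathbf{Var}[f]\ge\Omega(1)$.

Hoory, Linial, and Wigderson [HLW06] asked for versions of the KKL Theorem [KKL88] in other groups. O'Donnell and Wimmer [OW13a] proved one, in terms of the log-Sobolev constant, for Schreier graphs with a conjugation-closed generating set. On the slice it reads as follows.

**KKL Theorem for all transpositions:** If $\Gamma$ is complete, then $\mathcal T[f]\ge\Omega(n)\cdot\log(1/\mathcal M[f])\cdot\mathbf{Var}[f]$.

They singled out the conjugacy hypothesis as the thing to weaken, and later show that it cannot be deleted for general groups [OW13b]. Related extensions, such as [CEL12, CCZ26], rest on commutation or gradient estimates for the semigroup. Among generating sets of transpositions, only the complete graph is closed under conjugation.

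One can reach other graphs by comparing their Dirichlet forms with that of the complete graph; see [DSC93, AK20, HS21] and the recent [HKS26, Alo26]. Even with the best conceivable constant, the one conjectured in [HS21], this yields a bound of order at most $\lambda\log(1/\mathcal M[f])\mathbf{Var}[f]$. Here $\lambda$ is the spectral gap of the combinatorial Laplacian of $\Gamma$. The log-Sobolev formula of [OW13a] could give no more. On the three-dimensional torus $\lambda=\Theta(n^{-2/3})$, and we will see that such a bound is off by a power of $n$.

#### 1.1.1 Arbitrary generating sets of transpositions

Write $\partial A$ for the set of edges of $\Gamma$ leaving $A$. Minima and maxima over $A$ always range over $1\le|A|\le n/2$, and an empty minimum is $+\infty$. For $0<\mu\le1/2$, let $L=\log_2(1/\mu)$ and

$$\mathrm{Tri}(\mu)=\min_{|A|\le\mu^{-1/8}}|\partial A|\cdot\max\left\{\frac{L}{|A|},\sqrt{\frac{L}{|A|}}\right\},\qquad \mathrm{Maj}(\mu)=\min_{|A|>\mu^{-1/8}}\frac{|\partial A|}{\sqrt{|A|}}.$$

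These are the costs of two ways of making all influences small. The first is a Tribes function [BOL90] built from many copies of a small set. The second is the majority of one large set.

Call $\Gamma$ *$\kappa$-tame* if it is edge-transitive and its balls satisfy $|B(y,2r)|\le\kappa|B(y,r)|$ for all $r\ge1$. Complete graphs and tori of fixed dimension are tame. For $t\ge1$ let $\beta(t)=1+\ln t$. For $\kappa$-tame graphs we may instead take $\beta\equiv1$, allowing constants to depend on $\kappa$.

**Theorem 1.1.** *For every connected $\Gamma$ and every $f:\binom{[n]}{k}\to\{0,1\}$ with $\mathcal M[f]\le\mu\le1/2$,*

$$\mathcal T[f]\ge\Omega(1)\cdot\min\left\{\frac{\mathrm{Tri}(\mu)}{\beta(L)},\ \mathrm{Maj}(\mu)\right\}\cdot\mathbf{Var}[f].$$

For the complete graph this recovers the theorem above. Since $|\partial A|\ge\lambda|A|/2$, it also gives $\mathcal T[f]\ge\Omega(\lambda L/\beta(L))\mathbf{Var}[f]$ on every graph. Both terms in the minimum are needed:

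**Theorem 1.2.** *Let $\Gamma$ be vertex-transitive, $k=\lfloor n/2\rfloor$, and $1/n\le\mu\le1/2$. Some roughly balanced $f$ has $\mathcal M[f]\le O(\mu^{1/16})$ and $\mathcal T[f]\le O(\min\{\mathrm{Tri}(\mu),\mathrm{Maj}(\mu)\})$.*

To prove Theorem 1.1 we reveal the bits in a random order. At each moment, the conditional covariance of $f$ with an unrevealed bit is an $L^1$-Lipschitz function of that bit's location. An isoperimetric inequality on the unrevealed sites therefore controls the next martingale increment. The main work is to transfer the isoperimetry of $\Gamma$ to this sparse random set at the correct scale. Hypercontractivity is used only for the complete graph.

Martingale proofs of KKL-type inequalities appear in [Ros06, FS07], and first-level coefficients of random restrictions are used in [EKLM22]. The factor $\sqrt L$ is familiar from geometric influences [KMS12].

Theorem 1.1 is proved in Section 2 and Theorem 1.2 in Appendix B.

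### 1.2 Lattices

Let $\Gamma$ be the nearest-neighbor torus $\mathbb Z_N^d$, with $d$ fixed and $n=N^d$.

**Theorem 1.3.** *If $d\ge3$, every nonconstant $f:\binom{[n]}{k}\to\{0,1\}$ satisfies*

$$\mathcal T[f]\ge\Omega(1)\cdot\big(\log(1/\mathcal M[f])\big)^{1-1/d}\cdot\mathbf{Var}[f].$$

*For $k=\lfloor n/2\rfloor$, the least value of $\mathcal M[f]$ over roughly balanced $f$ is*

$$\Theta(n^{-3/2})\ \text{ if } d=1,\qquad\Theta(1/n)\ \text{ if } d=2,\qquad\Theta\left(\frac{(\log n)^{1-1/d}}{n}\right)\ \text{ if } d\ge3.$$

A dictator has average influence $O(1/n)$. So the KKL phenomenon, an unbounded gap between the best maximum influence and the best average influence, begins in dimension three. There an extremal function asks whether some nearly cubical region of volume about $\log_2n$ contains only ones.

### 1.3 Approximation by polynomials and juntas

Let $f^{\le D}$ be the orthogonal projection of $f$ onto polynomials of degree at most $D$.

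**Theorem 1.4.** *For every connected $\Gamma$, boolean $f$, and $D\ge1$,*

$$\|f-f^{\le D}\|_2^2\le O(\beta(D))\cdot\mathcal T[f]\cdot\max_A\frac{\min\{|A|/D,\sqrt{|A|/D}\}}{|\partial A|}.$$

*On $\mathbb Z_N^d$ with $d\ge2$, the right side is $O(\mathcal T[f]/D^{1-1/d})$.*

A *$J$-junta* is a boolean function of at most $J$ coordinates. Wimmer [Wim14] and Filmus [Fil16] proved Friedgut's Junta Theorem [Fri98] on the slice for complete $\Gamma$. We determine exactly when it persists.

**Theorem 1.5.** *Let $\mathcal G$ be a family of connected graphs, and take $k=\lfloor n/2\rfloor$. The following are equivalent.*

1. *$\sigma(v):=\inf\{|\partial A|/\sqrt{|A|}:\Gamma\in\mathcal G,\ v\le|A|\le n/2\}$ tends to infinity with $v$.*
2. *For all $K,\theta>0$ there is a $J$ such that, on every $\Gamma\in\mathcal G$, each boolean $f$ with $\mathcal T[f]\le K$ is $\theta$-close to a $J$-junta.*
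3. *Every sequence of roughly balanced functions on members of $\mathcal G$ with $\mathcal M[f]\to0$ has $\mathcal T[f]\to\infty$.*

*For the tori of dimension $d\ge3$, and $\theta\le1\le K$, one can take $J=\exp(O((K/\theta)^{d/(d-1)}))$.*

The exponent $d/(d-1)$ on $K$ is optimal. Theorem 1.5 is proved in Appendix A.

## 2 KKL

### 2.1 Preliminaries

For real-valued $h$, write $h^{yz}(x)=h(x^{yz})$ and $\mathcal I_{yz}[h]=\frac12\|h-h^{yz}\|_2^2$, with $\mathcal I_{yy}=0$. The identity $(yz)=(yw)(wz)(yw)$ and Cauchy-Schwarz give

$$\mathcal I_{yz}[h]\le5(\mathcal I_{yw}[h]+\mathcal I_{wz}[h]).\tag{1}$$

If $P$ is a path from $y$ to $z$, then $(yz)$ is a product using each edge of $P$ at most twice. So for boolean $f$,

$$\mathcal I_{yz}[f]\le2\sum_{e\in P}\mathcal I_e[f].\tag{2}$$

Let $\mathcal Lh=\operatorname{avg}_{y\ne z}(h-h^{yz})$ be the normalized Laplacian for *all* transpositions. Then $\langle h,\mathcal Lh\rangle=\operatorname{avg}_{y\ne z}\mathcal I_{yz}[h]$. We use two known results about it.

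**Theorem 2.1** ([DS87]). *On any slice, the polynomials of degree $j$ orthogonal to all lower degrees, for $0\le j\le\min(k,n-k)$, form the eigenspaces of $\mathcal L$. The $j$th eigenvalue is $\frac{2j(n+1-j)}{n(n-1)}\in[\frac jn,\frac{2j}{n-1}]$.*

**Theorem 2.2** ([LY98], with [DSC96, Theorem 3.5]). *There is $t=O(n)$ such that $\|e^{-t\mathcal L}h\|_4\le\|h\|_2$ for all $h$.*

Together they imply

$$\|h\|_4\le e^{O(D)}\|h\|_2\quad\text{if }\deg h\le D.\tag{3}$$

We also use Hoeffding's theorem [Hoe63] that the exponential moments of a sum sampled without replacement are at most those with replacement.

For $W\subseteq[n]$, let $E_W$ be conditional expectation given the bits outside $W$. Equivalently, $E_W$ averages over the permutations of $W$. The projection $h\mapsto h^{\le D}$ commutes with all permutations, and hence with $E_W$.

Let $y_1,\dots,y_n$ be a uniformly random ordering of $[n]$. Put $W_j=\{y_1,\dots,y_j\}$ and $\Delta_j=E_{W_{j-1}}-E_{W_j}$. The $\Delta_j$ are mutually orthogonal projections and $E_{W_1}$ is the identity, so

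$$\|h-E_{W_m}h\|_2^2=\sum_{j=2}^m\|\Delta_jh\|_2^2.\tag{4}$$

For $m=n$ this equals $\mathbf{Var}[h]$.

Finally, for $\eta,\delta\in(0,1]$ define

$$\phi_\eta(v)=\min\{\eta v,\sqrt v\},\qquad Q_\eta(\delta)=\max_A\frac{\phi_\eta(\delta|A|)}{|\partial A|}.$$

The function $\phi_\eta$ is increasing, concave, and subadditive. For $0<a\le1$ we have

$$a\,Q_\eta(\delta)\le Q_\eta(a\delta)\le\sqrt a\,Q_\eta(\delta).\tag{5}$$

### 2.2 Isoperimetry on a random subset

Give the edges of $\Gamma$ positive lengths $\ell_e$, with sum $\|\ell\|$, and let $\ell(y,z)$ be the shortest-path metric. For a weighted graph $\gamma$, let $\gamma(\partial B)$ be the total weight of the edges leaving $B$.

**Proposition 2.3.** *Let $2\le m\le n$ and $\eta\in(0,1]$. There is a random pair $(W,\gamma)$, where $W$ is a uniformly random $m$-subset of $[n]$ and $\gamma$ is a nonnegatively weighted graph on $W$, such that always*

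$$\gamma(\partial B)\ge\phi_\eta(|B|)\quad\text{for all }B\subseteq W\text{ with }|B|\le m/2,\tag{6}$$

*and*

$$\mathbf E\sum_{\{y,z\}}\gamma_{yz}\,\ell(y,z)\le O(1)\cdot\beta(n/m)\,Q_\eta(m/n)\,\|\ell\|.\tag{7}$$

In the tame case it suffices to treat unit lengths. Indeed, take the pair for unit lengths and apply an independent uniformly random automorphism of $\Gamma$. This preserves (6) and the law of $W$. By edge-transitivity, a path with $r$ edges is sent to a path of expected length $r\|\ell\|/|U|$, which gives (7). So we assume unit lengths in that case.

In this subsection write $\delta=m/n$, $\beta=\beta(1/\delta)$, and $Q=Q_\eta(\delta)$. Balls are closed, and balls and Lipschitz conditions refer to $\ell$.

The first lemma is a variant of the random partitions used for $0$-extension and Lipschitz extension [CKR05, LN05]. We prove it by correlated sampling [Hol09].

**Lemma 2.4.** *Let $R:[n]\to[0,\infty)$ be a possibly random $1$-Lipschitz function with $\mathbf E|B(y,R(y)/2)|\le1/\delta$ for all $y$. There is a random map $\zeta:[n]\to[n]$ with $\ell(y,\zeta(y))\le R(y)/4$ and*

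$$\mathbf E\sum_{yz\in U}\mathbf 1[\zeta(y)\ne\zeta(z)]\max\{R(y),R(z)\}\le O(\beta)\|\ell\|.$$

*Proof.* Condition on $R$ and fix an integer $q\ge1$. If $R(y)=0$, put $\zeta(y)=y$. Otherwise let $a_y(w)=\max\{0,1-4\ell(y,w)/R(y)\}$. Draw one sequence of independent uniform pairs $(w,t)\in[n]\times[0,1]$, shared by all vertices. Let $\zeta(y)$ be the $w$ of the first pair with $t<a_y(w)^q$.

Suppose $R(y)\ge R(z)$, and let $G_y=|B(y,R(y)/2)|/|B(y,R(y)/8)|\ge1$. We claim that

$$R(y)\Pr[\zeta(y)\ne\zeta(z)]\le14q\,G_y^{1/q}\,\ell(y,z).\tag{8}$$

This is immediate if $\ell(y,z)\ge R(y)/8$. Otherwise $R(y)>0$ and $R(z)\ge\frac78R(y)$, and both $a_y$ and $a_z$ are supported in $B(y,\frac38R(y))$. On this ball,

$$|a_y(w)-a_z(w)|\le\frac{4\ell(y,z)}{R(z)}\left(1+\frac{\ell(y,w)}{R(y)}\right)\le\frac{7\ell(y,z)}{R(y)}.$$

Put $b=\max\{a_y,a_z\}$. With sums over the support of $b$, Hölder's inequality gives

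$$\Pr[\zeta(y)\ne\zeta(z)]\le\frac{\sum|a_y^q-a_z^q|}{\sum b^q}\le\frac{7q\,\ell(y,z)}{R(y)}\cdot\frac{\sum b^{q-1}}{\sum b^q}\le\frac{7q\,\ell(y,z)}{R(y)}\left(\frac{|B(y,R(y)/2)|}{\sum b^q}\right)^{1/q}.$$

Since $b\ge1/2$ on $B(y,R(y)/8)$, this proves (8).

In general, take $q=\lceil\ln(e/\delta)\rceil$. Jensen's inequality gives $\mathbf E\,G_y^{1/q}\le\delta^{-1/q}\le e$ for every vertex $y$. Summing (8) over the edges proves the lemma.

In the tame case take $q=1$. If $R(y)\ge8$ then $G_y\le\kappa^2$. If $R(y)<8$ then the left side of (8) is at most $8$. So each edge contributes $O(1)$. □

The next lemma uses the region-growing argument for the cut relaxation of Steiner trees; compare [GB93].

**Lemma 2.5.** *Suppose $2m\le n$, and let $Y$ be a uniformly random $2m$-subset of $[n]$. The minimum spanning tree of $(Y,\ell)$ has expected length $O(\beta Q\|\ell\|/\eta)$.*

*Proof.* Let $s=\lfloor1/\delta\rfloor\le n/2$. The definition of $Q$ gives

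$$|A|\le\frac{Q}{\eta\delta}|\partial A|\ \text{ if }|A|\le s,\qquad 1\le\frac Q\eta|\partial A|\ \text{ if }s<|A|<n-s.\tag{9}$$

Let $R(y)=\min\{r:|B(y,r)|>s\}$. This function is positive and $1$-Lipschitz, and $|B(y,R(y)/2)|\le s$. Take $\zeta$ from Lemma 2.4.

A fiber $C$ of $\zeta$ lies in $B(y,R(y)/2)$, where $y$ maximizes $R$ on $C$. Thus $|C|\le s$. Apply the first part of (9) to the sets $\{y\in C:R(y)>t\}$, integrate over $t\ge0$, and sum over $C$. Taking expectations gives

$$\sum_yR(y)\le\frac Q{\eta\delta}\,\mathbf E\sum_{yz\in U}\Big(\ell_{yz}+2\cdot\mathbf 1[\zeta(y)\ne\zeta(z)]\max\{R(y),R(z)\}\Big)=O\left(\frac{\beta Q\|\ell\|}{\eta\delta}\right).\tag{10}$$

Now fix $Y$. For $t\ge0$, join the points of $Y$ at distance at most $2t$, and let $c(t)$ be the number of components. The minimum spanning tree has length $2\int_0^\infty(c(t)-1)\,dt$.

The $t$-neighborhoods $A_1,\dots,A_{c(t)}\subseteq[n]$ of the components are disjoint. If $|A_i|\le s$, every point of the $i$th component has $R(y)>t$. If at least two neighborhoods have more than $s$ vertices, the second part of (9) applies to each such neighborhood. Therefore

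$$c(t)-1\le|\{y\in Y:R(y)>t\}|+\frac Q\eta\sum_i|\partial A_i|.$$

An oriented edge $(y,z)$ leaves some $A_i$ only if $\ell(y,Y)\le t<\ell(y,Y)+\ell_{yz}$. Hence the tree has length at most $2\sum_{y\in Y}R(y)+4Q\|\ell\|/\eta$. Each vertex belongs to $Y$ with probability $2\delta$, so (10) finishes the proof. □

The set $W$ may be crowded in places. We correct this by spreading its points out. A *plan* is a nonnegative array $(\nu_{yz})_{y\in W,z\in[n]}$ with $\sum_z\nu_{yz}=1$ for every $y$ and $\sum_y\nu_{yz}\le6\delta$ for every $z$. Its *cost* is $\sum\nu_{yz}\ell(y,z)$.

**Lemma 2.6.** *For a uniformly random $m$-set $W$, the expected minimum cost of a plan is $O(\beta Q\|\ell\|/\eta)$.*

*Proof.* If $\delta\ge1/6$, the identity plan has cost zero. So assume $\delta<1/6$.

By linear programming duality, the minimum cost is the maximum of $\sum_{y\in W}a_y-6\delta\sum_zb_z$ over $b\ge0$ and $a_y\le b_z+\ell(y,z)$. Replacing both $a$ and $b$ by $F(y)=\min_z(b_z+\ell(y,z))$ bounds this by

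$$\sup_F\Big(\sum_{y\in W}F(y)-6\delta\sum_{z\in[n]}F(z)\Big),$$

where $F$ ranges over nonnegative $1$-Lipschitz functions.

Let $W'$ be a uniformly random $m$-subset of $[n]\setminus W$, and put $Y=W\cup W'$. Define $Z=1$ on $W$ and $Z=-3$ on $W'$. Given $W$, each vertex lies in $W'$ with probability at most $2\delta$. So the expected cost is at most $\mathbf E\sup_F\sum_{y\in Y}Z(y)F(y)$.

Condition on $Y$, so that $W$ is a uniformly random half of $Y$. Choose a cyclic tour $w_1,\dots,w_{2m}$ of $Y$ whose length is at most twice that of the minimum spanning tree. Let $q_i\ge0$ be the largest sum of $Z$ over an arc ending at $w_i$, the empty arc included.

A level set $\{F>t\}\cap Y$ is either all of $Y$, in which case its $Z$-sum is negative, or a union of maximal arcs. Such an arc ends at $w_i$ only if $F(w_i)>t\ge F(w_{i+1})$. Integrating over $t\ge0$ gives

$$\sum_{y\in Y}Z(y)F(y)\le\sum_iq_i\,\ell(w_i,w_{i+1}).$$

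By $\max\{0,t\}\le e^{t/2}$ and Hoeffding's theorem,

$$\mathbf E[q_i\mid Y]\le\sum_{j\ge1}\left(\frac{e^{1/2}+e^{-3/2}}2\right)^j=O(1).$$

Now apply Lemma 2.5. □

*Proof of Proposition 2.3.* Apply Lemma 2.4 to $R(y)=\ell(y,W)$. To check its hypothesis, list the vertices by distance from $y$. The size of $B(y,R(y)/2)$ is at most the position of the first member of $W$, whose expectation is $(n+1)/(m+1)\le1/\delta$.

Let $r(y)$ be the point of $W$ nearest to $\zeta(y)$, with ties broken by a fixed order. Then $\ell(y,r(y))\le\frac32R(y)$. Take a minimum-cost plan $\nu$, and define two weighted graphs on $W$.

- The graph $\gamma^1$ has an edge $r(y)r(z)$ of weight $1$ for each $yz\in U$, as in vertex sparsification [Moi09]. This edge has length at most $\mathbf 1[\zeta(y)\ne\zeta(z)](\ell_{yz}+3\max\{R(y),R(z)\})$. So the expected total length is $O(\beta\|\ell\|)$.
- The graph $\gamma^2$ has an edge from $y$ to $r(z)$ of weight $\nu_{yz}$, for each $y\in W$ and $z\in[n]$. Since $R(z)\le\ell(y,z)$, this edge has length at most $\frac52\ell(y,z)$. So the expected weighted length is $O(\beta Q\|\ell\|/\eta)$.

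Set $\gamma=6Q\gamma^1+\eta\gamma^2$. Then (7) holds.

For (6), let $B'$ be whichever of $B$ and $W\setminus B$ has the smaller preimage $A=r^{-1}(B')$. Then $|A|\le n/2$ and $\gamma^1(\partial B)=|\partial A|$. The plan sends at most $6\delta|A|$ mass into $A$, so $|B|\le|B'|\le6\delta|A|+\gamma^2(\partial B)$. Hence

$$\phi_\eta(|B|)\le6\phi_\eta(\delta|A|)+\eta\gamma^2(\partial B)\le6Q|\partial A|+\eta\gamma^2(\partial B)=\gamma(\partial B).\qquad□$$

### 2.3 Martingale increments

From now on $f$ is boolean and nonconstant. Let $\psi_\eta(t)=\min\{t^2,\eta|t|\}$.

**Lemma 2.7.** *For $2\le m\le n$ and $\eta\in(0,1]$,*

$$\sum_{j=2}^m\mathbf E\,\psi_\eta(\Delta_jf)\le O(1)\cdot\beta(n/m)\,Q_\eta(m/n)\,\mathcal T[f].$$

*The expectation is over both the ordering and the string.*

*Proof.* Abbreviate $H_j=\beta(n/j)Q_\eta(j/n)\mathcal T[f]$. Use the lengths $\ell_e=\mathcal I_e[f]+\mathcal T[f]/|U|$. By (2), Proposition 2.3 supplies a graph $\gamma$ on $W=W_j$, independent of the string, with

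$$\mathbf E\sum\gamma_{yz}\mathcal I_{yz}[f]\le O(H_j).\tag{11}$$

For $j=2$, condition (6) then gives

$$\eta\cdot\operatorname{avg}_{y\ne z}\mathcal I_{yz}[f]\le O(H_2).\tag{12}$$

Fix $W$, $\gamma$, and the bits outside $W$. Let $p$ be the fraction of ones inside $W$. For $y\in W$ put $u_y=E_W[f\cdot(x_y-p)]$. Then $\sum_yu_y=0$, and

$$|u_y-u_z|=|E_W[(f-f^{yz})x_y]|\le E_W|f-f^{yz}|.\tag{13}$$

Also $\|u\|_2^2=E_W[f\sum_yu_yx_y]$ and $E_W(\sum_yu_yx_y)^2=\frac j{j-1}p(1-p)\|u\|_2^2$. So Cauchy-Schwarz gives $\|u\|_2\le1$.

We first show that

$$\sum_{y\in W}\psi_\eta(u_y)\le2\sum\gamma_{yz}|u_y-u_z|.\tag{14}$$

Clip each $u_y$ to $[-\eta,\eta]$, subtract the mean of the clipped vector, and call the result $a$. Then $\sum a_y=0$, $\|a\|_\infty\le2\eta$, and $\|a\|_2\le1$. By (6), applied to the smaller of $B$ and $W\setminus B$, we have $|\sum_{y\in B}a_y|\le2\gamma(\partial B)$ for every $B\subseteq W$. The left side of (14) equals

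$$\sum_ya_yu_y=\int_{\mathbb R}\ \sum_{y:u_y>t}a_y\,dt\le2\int_{\mathbb R}\gamma(\partial\{u>t\})\,dt,$$

which is the right side.

Given $W$, the vertex $y=y_j$ is uniform in $W$. If $p\in\{0,1\}$ then $\Delta_jf=0$. Otherwise $\Delta_jf=u_y(x_y-p)/(p(1-p))$, and so

$$E_W\psi_\eta(\Delta_jf)\le\min\left\{\frac{u_y^2}{p(1-p)},\,2\eta|u_y|\right\}.\tag{15}$$

When $\epsilon/2\le p\le1-\epsilon/2$, this is $O(\psi_\eta(u_y))$. By (14), (13), and (11), such $p$ contribute $O(H_j/j)$ to $\mathbf E\,\psi_\eta(\Delta_jf)$.

For the remaining $p$, use the second bound in (15) together with $|u_y|\le\operatorname{avg}_{z\in W}E_W|f-f^{yz}|$. Given $x$ and $y\ne z$, the set $W\setminus\{y,z\}$ is a uniform sample of size $j-2$ from the other sites. By Hoeffding's inequality, $p$ falls outside $[\epsilon/2,1-\epsilon/2]$ with conditional probability $O(e^{-\Omega(j)})$. By (12), these $p$ contribute $O(e^{-\Omega(j)}H_2)$.

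Finally, (5) gives $H_j\le\sqrt{j/m}\,(1+\ln(m/j))H_m$ for $j\le m$. So both contributions sum to $O(H_m)$. □

*Proof of the general bound in Theorem 1.4.* If $D>n/2$ the left side is zero. Otherwise put $m=\lfloor n/D\rfloor\ge2$ and $t=\lfloor m/2\rfloor\ge n/(4D)$.

Let $\pi$ be a product of $t$ independent factors, each equal to the identity with probability $1/2$ and otherwise to a uniformly random transposition. By Theorem 2.1,

$$\mathbf E\|f-f\circ\pi\|_2^2=2\langle f,f-(1-\mathcal L/2)^tf\rangle\ge2(1-e^{-1/8})\|f-f^{\le D}\|_2^2.$$

Choose $W$ uniformly among the $m$-sets containing the support of $\pi$. By symmetry $W$ is uniform, and $\|f-f\circ\pi\|_2\le2\|f-E_Wf\|_2$.

Since $|\Delta_jf|\le1$, we have $\psi_1(\Delta_jf)=(\Delta_jf)^2$. So (4) and Lemma 2.7 yield

$$\|f-f^{\le D}\|_2^2\le O(1)\cdot\beta(D)\,Q_1(1/D)\,\mathcal T[f].\tag{16}$$

This is the claimed bound. □

### 2.4 Proof of the KKL Theorem for arbitrary graphs

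It remains to control the low-degree part. Fix $D\ge1$, and put $g=f^{\le D}$ and $\mathcal J_y=\operatorname{avg}_{z\in[n]}\mathcal I_{yz}[g]$.

**Lemma 2.8.** *For every ordering, every $j\ge2$, and every $\eta\in(0,1]$:*

(a) $\sum_y\mathcal J_y\le D$, *and* $\|\Delta_jg\|_2^2\le10(\mathcal J_{y_j}+\operatorname{avg}_{z\in W_j}\mathcal J_z)$.

(b) *If $\mathcal M[f]\le\mu$, then $\mathcal J_y\le15\sqrt{D\mu}$ for all $y$.*

(c) $\|\Delta_jg\|_2^2\le\mathbf E_x\psi_\eta(\Delta_jf)+e^{O(D)}\eta^{-1/2}\|\Delta_jg\|_2^{1/2}\|\Delta_jf\|_2^2.$

*Proof.* (a) Theorem 2.1 gives $\sum_y\mathcal J_y=(n-1)\langle g,\mathcal Lg\rangle\le2D\,\mathbf{Var}[g]\le D$.

The permutations $(y_jz)$, for $z\in W_j$, are coset representatives for $\mathrm{Sym}(W_{j-1})$ in $\mathrm{Sym}(W_j)$. Hence $\Delta_jg=E_{W_{j-1}}\operatorname{avg}_{z\in W_j}(g-g^{y_jz})$, and $\|\Delta_jg\|_2^2\le2\operatorname{avg}_{z\in W_j}\mathcal I_{y_jz}[g]$. Averaging (1) over $w$ gives $\mathcal I_{yz}[g]\le5(\mathcal J_y+\mathcal J_z)$, which completes (a).

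(b) Projection commutes with swaps, so $\mathcal I_{yz}[g]\le\mathcal I_{yz}[f]$. Let $s=\lceil\sqrt{D/\mu}\rceil$. If $s>n$, then (2) gives $\mathcal J_y\le2(n-1)\mu\le2\sqrt{D\mu}$.

Otherwise, by connectivity, at least $s$ vertices lie within graph distance $s-1$ of $y$. One of them, say $w$, has $\mathcal J_w\le D/s$. By (1) and (2), $\mathcal J_y\le5(2(s-1)\mu+D/s)\le15\sqrt{D\mu}$.

(c) Write $F=\Delta_jf$ and $G=\Delta_jg=F^{\le D}$. Split $F=F_0+F_1$, where $F_0=F\cdot\mathbf 1[|F|\le\eta]$. Then $\|F_0\|_2^2\le\mathbf E_x\psi_\eta(F)$ and $\|F_1\|_{4/3}\le\eta^{-1/2}\|F\|_2^{3/2}$. By Hölder's inequality and (3),

$$\|G\|_2^2=\langle G,F\rangle\le\tfrac12\|G\|_2^2+\tfrac12\|F_0\|_2^2+e^{O(D)}\eta^{-1/2}\|G\|_2\|F\|_2^{3/2}.$$

Rearrange and use $\|G\|_2\le\|F\|_2$. □

*Proof of Theorem 1.1.* Lemma 2.7 with $m=n$ and $\eta=1$ gives

$$\mathcal T[f]\ge\Omega(1)\cdot\min_A\frac{|\partial A|}{\sqrt{|A|}}\cdot\mathbf{Var}[f].\tag{17}$$

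This proves the theorem when $L$ is bounded. So assume $L$ is large.

Take $\eta=\mu^{1/8}$ and $D=cL\ge1$, where $c\le1$ is a small constant. Parts (a) and (b) of Lemma 2.8 give $\|\Delta_jg\|_2^{1/2}\le O((D\mu)^{1/8})$. Sum part (c) over $j$ and average over the ordering. By (4) and Lemma 2.7,

$$\mathbf{Var}[g]\le O(Q_\eta(1))\,\mathcal T[f]+e^{O(D)}\mu^{1/16}\,\mathbf{Var}[f].$$

For $c$ small and $L$ large, the last term is at most $\frac12\mathbf{Var}[f]$. Add (16), and use (5) to replace $D$ by $L$:

$$\mathbf{Var}[f]\le O(1)\big(\beta(L)Q_1(1/L)+Q_\eta(1)\big)\mathcal T[f].\tag{18}$$

Consider a set $A$ of size $v$. If $v\le1/\eta$, then $\eta v\le\sqrt{\eta v}$. Since $\eta=O(1/L)$, it follows that $\phi_\eta(v)=O(\phi_1(v/L))$. Such sets contribute $O(\beta(L)/\mathrm{Tri}(\mu))$ to the bracket in (18).

If $v>1/\eta$, then both $\beta(L)\phi_1(v/L)$ and $\phi_\eta(v)$ are $O(\sqrt v)$. Such sets contribute $O(1/\mathrm{Maj}(\mu))$. □

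### 2.5 Corollaries for lattices

On $\mathbb Z_N^d$ we have $\beta\equiv1$, and $|\partial A|\ge\Omega(|A|^{1-1/d})$ for $|A|\le n/2$ [BL91]. For $d\ge2$ this gives

$$Q_1(1/D)\le O(D^{-(1-1/d)}),\qquad Q_\eta(1)\le O(\eta^{1-2/d}).\tag{19}$$

The first bound completes Theorem 1.4.

For $d\ge3$ we get $\mathrm{Tri}(\mu)\ge\Omega(L^{1-1/d})$ and $\mathrm{Maj}(\mu)\ge\Omega(\mu^{-(1/2-1/d)/8})\ge\Omega(L)$. This proves the first assertion of Theorem 1.3.

Now let $f$ be roughly balanced, and note that $\mathcal T[f]\le dn\,\mathcal M[f]$. For $d\ge3$, either $\mathcal M[f]\ge n^{-1/2}$ or $\mathcal T[f]\ge\Omega((\log n)^{1-1/d})$. For $d=2$ and $d=1$, inequality (17) gives $\mathcal T[f]\ge\Omega(1)$ and $\mathcal T[f]\ge\Omega(n^{-1/2})$ respectively. All the lower bounds in Theorem 1.3 follow.

## 3 Remaining proofs and open problems

Appendix A proves the junta theorem. Appendix B gives the examples for Theorems 1.2, 1.3, and 1.5.

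The factor $\beta(L)$ in Theorem 1.1, of order $\log\log(1/\mu)$, remains for graphs that are not tame. It enters only through Lemma 2.4, and we expect that it can be removed from the theorem. Our arguments do not cover slices of vanishing density or generators other than transpositions.

## A Juntas

**Proposition A.1.** *Let $D\ge1$ and $\eta,\tau\in(0,1]$. Every boolean $f$ is within distance*

$$O\Big(\beta(D)Q_1(1/D)\mathcal T[f]+D\,Q_\eta(1)\mathcal T[f]+e^{O(D)}\eta^{-1/2}\tau^{1/4}\Big)$$

*of a $(32D^2/\tau)$-junta.*

*Proof.* We may assume $n>32D^2/\tau$. Keep the notation of Section 2.4, and let $S=\{y:\mathcal J_y>\tau\}$. Then $|S|\le D/\tau\le n/32$.

For $|V|\ge2$, apply the spectral gap from Theorem 2.1 after fixing the bits outside $V$. This gives

$$\|h-E_Vh\|_2^2\le\frac{|V|-1}2\operatorname*{avg}_{y\ne z\in V}\mathcal I_{yz}[h].\tag{20}$$

For $|V|=1$ the left side is zero.

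Fix $y\ne z$ and an integer $j$ with $n/(16D)<j\le n/(8D)$. Condition on $y_{j-1}=y$ and $y_j=z$. The function $h=g-g^{yz}$ has degree at most $D$, and $\binom n2\le2\binom{n-2}2$. So (20) and Theorem 2.1 give

$$\mathbf E\|h-E_{W_{j-2}}h\|_2^2\le\frac{2jD}{n-1}\|h\|_2^2\le\tfrac12\|h\|_2^2.$$

Moreover $E_{W_{j-2}}h=G-G^{yz}$, where $G=\Delta_{j-1}g+\Delta_jg$. Therefore

$$\mathcal I_{yz}[g]\le\mathbf E\|E_{W_{j-2}}h\|_2^2\le4\,\mathbf E\big[\|\Delta_{j-1}g\|_2^2+\|\Delta_jg\|_2^2\ \big|\ y_{j-1}=y,\ y_j=z\big].$$

Average over distinct $y,z\notin S$, which make up at least half of all pairs, and over the at least $n/(32D)$ choices of $j$. Then (20) with $V=[n]\setminus S$ gives

$$\|g-E_Vg\|_2^2\le O(D)\sum_{j\ge n/(32D)}\mathbf E\big[\mathbf 1[y_j\notin S]\,\|\Delta_jg\|_2^2\big].$$

For the terms in this sum, Lemma 2.8(a) gives $\|\Delta_jg\|_2^2\le10(\tau+D/j)\le20\tau$. By Lemmas 2.8(c) and 2.7, the sum is at most

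$$O(Q_\eta(1))\mathcal T[f]+e^{O(D)}\eta^{-1/2}\tau^{1/4}.$$

Together with (16), this bounds $\|f-E_Vg\|_2^2$ by the stated quantity. The function $E_Vg$ depends only on the coordinates in $S$. Rounding it gives a junta at distance at most $4\|f-E_Vg\|_2^2$ from $f$. □

*Proof of Theorem 1.5.* Assume condition 1. Since $|\partial A|\ge1$ always, we have $\sigma(1)>0$. For every $v$,

$$Q_1(1/D)\le\frac1{\sigma(1)\sqrt D},\qquad Q_\eta(1)\le\max\{\eta v,1/\sigma(v)\}.$$

So $\beta(D)Q_1(1/D)\to0$ as $D\to\infty$, and $Q_\eta(1)\to0$ as $\eta\to0$, uniformly over $\mathcal G$. Inequality (18) gives condition 3. Choosing $D$, then $\eta$, then $\tau$ in Proposition A.1 gives condition 2.

If condition 1 fails, there are sets with $|A|\to\infty$ and $|\partial A|=O(\sqrt{|A|})$. The majority functions of Appendix B.1 then violate both conditions 2 and 3.

For the torus, use (19). Take $D=C(K/\theta)^{d/(d-1)}$ and $\eta=(\theta/(CDK))^{d/(d-2)}$ for a large constant $C$. Then some $\tau=e^{-O(D)}$ makes the distance in Proposition A.1 at most $\theta$. □

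## B Extremal functions

Here $k=\lfloor n/2\rfloor$. Any prescribed pattern on $o(\sqrt n)$ coordinates has $1+o(1)$ times its probability under independent fair bits.

### B.1 Majorities

For $|A|\le n/2$, let $f_A=\mathbf 1[\sum_{y\in A}x_y>|A|/2]$. The sum is hypergeometric with mean $|A|/2+O(1)$ and variance $\Theta(|A|)$. By Stirling's formula its point probabilities are $O(|A|^{-1/2})$. Only edges of $\partial A$ can affect $f_A$, so

$$\mathcal M[f_A]=O(|A|^{-1/2}),\qquad\mathcal T[f_A]=O(|\partial A|/\sqrt{|A|}).$$

The function is roughly balanced. This is immediate for bounded $|A|$, and otherwise follows from the central limit theorem for sampling without replacement [Háj60].

As $|A|\to\infty$, the same theorem shows that $f_A$ has mean $\frac12+o(1)$ after any bounded number of bits is fixed. So its distance from every bounded junta tends to $1/2$.

### B.2 Tribes

*Proof of Theorem 1.2.* Let $A$ attain the minimum, and put $v=|A|$. If $v>\mu^{-1/8}$, or if $L$ is bounded, then $f_A$ works. So assume $v\le\mu^{-1/8}$ and $L$ is large.

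A random automorphic image of $A$ meets a given set $Y$ in $v|Y|/n$ points on average. So we can greedily find $r$ disjoint images whenever $rv^2<n$.

If $v<L$, replace $A$ by the union of $\lceil L/v\rceil$ disjoint images. This set has size in $[L,2L]$ and boundary at most $(2L/v)|\partial A|$. It therefore suffices to treat $L\le v\le\mu^{-1/8}$ and to achieve $\mathcal T[f]=O(|\partial A|\sqrt{L/v})$.

Let $b_i=\binom vi2^{-v}$ and $\pi_t=\sum_{i\ge t}b_i$. Choose the largest $t$ with $\pi_t\ge\mu^{1/4}$. Hoeffding's inequality gives $0\le t-v/2\le0.3\sqrt{Lv}$.

For $t-1\le i\le t+\sqrt{v/L}$ we have $|i-v/2|\le0.4\sqrt{Lv}\le0.4v$. Hence $b_{i+1}/b_i=(v-i)/(i+1)=\exp(O(\sqrt{L/v}))$. So the $b_i$ in this range agree up to a constant factor, and

$$b_{t-1}+b_t=O(\sqrt{L/v})\,\pi_{t+1},\qquad\pi_t=\Theta(\mu^{1/4}).$$

Take $r=\lfloor1/(2\pi_t)\rfloor\le n^{1/4}$ disjoint images of $A$. Let $f=1$ when some image contains at least $t$ ones. This function involves at most $n^{3/8}$ coordinates, so we may compute with independent bits. In particular it is roughly balanced.

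A swap changes the status of one image only if it crosses that image's boundary and the image contains $t-1$ or $t$ ones. Each edge lies in at most two such boundaries. Thus $\mathcal M[f]=O(\mu^{1/4})$ and

$$\mathcal T[f]=O\big(r\,|\partial A|\,(b_{t-1}+b_t)\big)=O\big(|\partial A|\sqrt{L/v}\big).\qquad□$$

On a large torus, take Tribes with $2^v$ disjoint cubes of volume $v$ as its tribes. It is roughly balanced and has $\mathcal T[f]=O(v^{1-1/d})$. Any $o(2^v)$ coordinates meet $o(2^v)$ tribes, and deleting those tribes changes $f$ with probability $o(1)$. So $f$ is at constant distance from all juntas of size $o(2^v)$. This shows that the exponent on $K$ in Theorem 1.5 is optimal.

### B.3 The upper bounds in Theorem 1.3

**Dimensions $d\ge3$.** Let $v=\lceil\log_2n\rceil+1$ and $a=\lceil v^{1/d}\rceil$. Let $A$ consist of the first $v$ points of $[a]^d$ in lexicographic order. Every axis-parallel line meets $A$ in an interval, so $|\partial A|\le2da^{d-1}$.

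Let $Z$ count the translates of $A$ that contain only ones, and put $f=\mathbf 1[Z>0]$. Then $\frac14-o(1)\le\mathbf EZ\le\frac12+o(1)$.

At most $v^2$ nonzero vectors $w$ make $A+w$ overlap $A$. For each of them, $|A\setminus(A+w)|\ge v/a$. Indeed, a line of $\mathbb Z^d$ in direction $w$ contains at most $a$ points of $A$, and each line meeting $A$ contributes a point to the difference. Hence

$$\mathbf EZ^2\le\mathbf EZ+(1+o(1))(\mathbf EZ)^2+O(v^22^{-v/a})=O(1).$$

By the first and second moment methods, $f$ is roughly balanced.

Swapping an edge $e$ changes $f$ only if some translate having $e$ in its boundary is full before or after the swap. There are at most $|\partial A|$ such translates, and each is full with probability $O(1/n)$. So $\mathcal M[f]=O((\log n)^{1-1/d}/n)$.

**Dimensions $d=1,2$.** Write $y(1)$ for the first coordinate of the site $y$, and let

$$F(x)=\Big|\sum_{y\in\mathbb Z_N^d}x_y\,e^{2\pi\mathrm i\,y(1)/N}\Big|.$$

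By [Háj60], $F/\sqrt n$ converges in law to the modulus of a nondegenerate complex Gaussian. So the functions $f_t=\mathbf 1[F>t]$ are roughly balanced, uniformly for $t\in[\sqrt n,2\sqrt n]$.

Each $f_t$ is translation-invariant. Hence all edges in the first direction have the same influence, and the other edges have influence zero. A nearest-neighbor swap changes $F$ by at most $2\pi/N$. Averaging over $t$ therefore gives some $f_t$ with $\mathcal M[f_t]=O(1/(N\sqrt n))$. This is $O(n^{-3/2})$ for $d=1$ and $O(1/n)$ for $d=2$. □
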